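# Synthesis of Tanh Networks by Their Thresholds Alone, with the Optimal Exponent in the Supremum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct networks with one hidden layer of $N$ hyperbolic tangent units in which every output weight equals $V/N$, the input weights are fixed in advance, and only the thresholds depend on the target. For $r>n$, a constant $V$ suffices to approximate every function in the unit ball of $C^r(\mathbf R^n)$ with supremum error $O(N^{-r/n})$ on a bounded set. If the input weights may also depend on the target, $r>(n+1)/2$ suffices. Neither critical value can be lowered. We determine the approximation exponent for every scaling $V=N^\alpha$, $0<\alpha\le1$, and every $r>0$. We also show that no tanh network with total output weight at most $N$ improves the worst-case rate $N^{-r/n}$ by more than a power of $\log\log N$. The synthesis is explicit and deterministic.

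**Keywords**

Supremum norm, network synthesis, equal output weights, threshold adjustment, Radon transform, lower bounds.

## I. Introduction

Cybenko [1] and others established the density of the networks
$$\mathcal N(x)=c_0+\sum_{i=1}^N c_i\tanh(w_{i0}+w_i\cdot x),\qquad x\in\mathbf R^n. \tag{1}$$
Building on Carroll and Dickinson [2], Ciesielski, Sacha and Cios [3] gave formulas for the weights. For a smooth rapidly decreasing target they obtained the supremum error $O(N^{-1/n})$ on bounded sets. Their output layer is very simple. Its weights are equal within each monotone subnetwork, and their absolute sum stays bounded as $N$ grows.

Faster rates are known when the output weights are free. Mhaskar [4] obtained $O(N^{-r/n})$ for targets of smoothness $r$, using divided differences and hence very large output weights. Maiorov and Meir [5] proved a lower bound of order $(N\log N)^{-r/n}$. Recently Fu and Wang [6], Li, Mao and Xu [7], and Bi and Deng [8] attained the optimal Sobolev order with prescribed hidden layers and fitted output weights. The errors in [6] are measured in $L_2$-Sobolev norms, and the output weights satisfy a non-sharp polynomial bound.

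Less is known for equal output weights. Sampling gives the supremum error $O(N^{-1/2})$ [9]. Discrepancy estimates for half-spaces [10] improve this to $O(N^{-1/2-1/(2n)})$; see also [11]. Such estimates yield the rate $N^{-r/n}$ for step units up to smoothness $(n+1)/2$ [12], [13]. We know of no better exponent for equal weights, however smooth the target. Networks in which only the thresholds are adjusted were shown to be universal by Williams *et al.* [14], but we know of no optimal rates for them.

This paper obtains Mhaskar's rate under both restrictions at once. We consider
$$\mathcal N(x)=c_0+\frac VN\sum_{i=1}^N\tanh(w_{i0}+w_i\cdot x). \tag{2}$$
Let $B$ be the closed unit ball; any bounded set is moved into $B$ by an affine map. Write $\|\cdot\|_B$ for the supremum norm on $B$. Let $\mathcal F^r$ be the unit ball of the Hölder space $C^r(\mathbf R^n)$, $r>0$. For networks (2) define
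$$E_{\rm th}(N,V)=\inf_{(w_i)}\ \sup_{f\in\mathcal F^r}\ \inf_{c_0,(w_{i0})}\|f-\mathcal N\|_B,\qquad
E_{\rm eq}(N,V)=\sup_{f\in\mathcal F^r}\ \inf_{c_0,(w_{i0}),(w_i)}\|f-\mathcal N\|_B .$$
The main result, Theorem 6, gives, for a sufficiently large constant $V$,
$$E_{\rm th}=O(N^{-r/n})\quad\text{if } r>n,\qquad E_{\rm eq}=O(N^{-r/n})\quad\text{if } r>\frac{n+1}2 .$$
Below these values of $r$, the respective errors do not tend to zero while $V$ is bounded. For the targets of [3], our error bound improves $O(N^{-1/n})$ to $O(N^{-s})$ for every $s$.

We keep the three stages of [3]: decomposition into plane waves, synthesis of each wave from two monotone functions, and superposition. Placing neurons at quantiles, and adding a linear function to obtain monotonicity, also come from [3]. There each neuron is steep and serves one subinterval. Here the neurons have a common slope and overlap, and their errors cancel to high order.

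Several tools are borrowed. Deconvolution with logarithmically widened sigmoids appears in [6]. The error analysis uses the contour argument for the trapezoidal rule [15] and resembles the spectral analysis of pulse frequency modulation [16]. The directions are those of linogram tomography [17]. One lower bound refines the sign counting of [5].

Sections II and III treat one variable, and Section IV contains the main results. Section V gives an example and Section VI states the limitations. All proofs are in the Appendix. Unless indicated otherwise, $c,C>0$ depend only on $n$ and $r$.

## II. Monotone Functions of One Variable

For a slope $W>0$ put
$$K_W(t)=\frac W2\operatorname{sech}^2(Wt),\qquad S_W=\{z\in\mathbf C:|\operatorname{Im}z|\le1/W\}.$$
Call a function *admissible* if it is holomorphic near $S_W$ and real on $\mathbf R$.

**Lemma 1.** Let $\psi$ be admissible, with $\operatorname{Re}\psi'\ge A>0$ and $|\psi'|\le M$ on $S_W$. Let $h,T>0$ and suppose that
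$$a:=\frac{2\pi A}{hW}\ge1 .$$
Put $t_j=\psi^{-1}(jh)$ for $j\in\mathbf Z$. Let $I$ be a finite set containing every $j$ with $|t_j|\le T+1$, and define
$$\aleph(t)=\frac h2\sum_{j\in I}\big[\tanh(W(t-t_j))+\tanh(Wt_j)\big]. \tag{3}$$
Then
$$\sup_{|t|\le T}\Big|\aleph(t)-\int_0^t(K_W*\psi')(s)\,ds\Big|\le28\,TM\,(e^{-a}+e^{-2W}).\qquad\square$$

The quantile network thus reproduces a smoothed copy of $\psi$ with exponential accuracy. The next section compensates for the smoothing.

## III. General Functions of One Variable

Let $b(t)=\int e^{\mathrm i\tau t}d\beta(\tau)$ be real valued, where $\beta$ is a complex measure with compact support. The Fourier transform of $K_W$ is $1/D(\tau/W)$, where $D(u)=\sinh(\pi u/2)/(\pi u/2)$. Hence the entire function
$$q(z)=\int \mathrm i\tau\,D(\tau/W)\,e^{\mathrm i\tau z}\,d\beta(\tau) \tag{4}$$
is real on $\mathbf R$ and satisfies $K_W*q=b'$.

An admissible function $p$ is a *carrier* for $q$, with bounds $A$ and $M$, if
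$$A+|q|\le\operatorname{Re}p,\qquad |p|\le M\qquad\text{on }S_W .$$
Given a carrier, set $\psi^+(z)=\int_0^z(p+q)$ and $\psi^-(z)=\int_0^zp$. Let $\aleph^\pm$ be the corresponding networks (3).

**Lemma 2.** If $a\ge1$, then
$$\sup_{|t|\le T}|b(t)-b(0)-\aleph^+(t)+\aleph^-(t)|\le84\,TM\,(e^{-a}+e^{-2W}).\qquad\square$$

We use two carriers. The first gives a number of neurons independent of $b$. The second puts more neurons where $q$ is large.

**Lemma 3.**

(i) If $A\ge\sup_{S_W}|q|$, then $p\equiv2A$ is a carrier with $M=2A$. For both networks one may take $I=\{j:|j|\le3A(T+1)/h\}$.

(ii) Suppose $G(t)=|q(t+2\mathrm i/W)|$ belongs to $L_2(\mathbf R)$, and let $P(z)=W/(4+W^2z^2)$. There is an absolute constant $C_*$ such that, for every $A>0$, the function $p=A+C_*P*G$ is a carrier with $M=A+C\sqrt W\|G\|_2$. The two networks together need at most $C_T(A+\|G\|_2)/h+2$ neurons. $\square$

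## IV. Functions of Several Variables

### A. Decomposition into Plane Waves

Let $f\in\mathcal F^r$. Multiply $f$ by a fixed smooth cutoff that equals $1$ on $B$ and is supported in $2B$. This increases its norm by at most a constant factor. We keep the name $f$ and write $\hat f(\xi)=\int f(y)e^{-\mathrm i\xi\cdot y}dy$.

Fix an even smooth function $\chi$ with $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ near $0$. Fix a smooth nonnegative partition of unity $\Omega_1,\dots,\Omega_n$ on $\mathbf R^n\setminus\{0\}$. We take each $\Omega_\nu$ even, homogeneous of degree zero, and supported where $\max_j|\xi_j|\le2|\xi_\nu|$.

For an integer $k\ge2$ define $f_k$ by
$$\hat f_k(\xi)=\hat f(\xi)\sum_\nu\Omega_\nu(\xi)\chi(\xi_\nu/k).$$
The multiplier is a dilate of a smooth compactly supported function equal to $1$ near the origin. The standard Jackson estimate therefore gives
$$\|f-f_k\|_\infty\le Ck^{-r}. \tag{5}$$

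List as $(\nu_l,v_l)$ all pairs $(\nu,v)$ in which the $\nu$th coordinate of $v$ is $1$ and the other coordinates lie in $k^{-1}\mathbf Z\cap[-2,2]$. There are $L=n(4k+1)^{n-1}$ of them. Define
$$b_l(t)=\frac{\Omega_{\nu_l}(v_l)}{(2\pi)^n}\int_{\mathbf R}|\tau|^{n-1}\chi(\tau/k)\,\hat f(\tau v_l)\,e^{\mathrm i\tau t}d\tau . \tag{6}$$
These functions are filtered Radon projections of $f$. Let $q_l$ and $G_l$ correspond to $b_l$ as in Section III.

**Lemma 4.** For every $s>0$,
$$\Big\|f_k-k^{1-n}\sum_{l}b_l(v_l\cdot x)\Big\|_B\le C_sk^{-s}. \tag{7}$$
If $k/(1+\log k)\le W\le k$, then
$$\max_l\sup_{S_W}|q_l|\le CQ_n,\qquad k^{1-n}\sum_l\|G_l\|_2\le CQ_{(n+1)/2}, \tag{8}$$
where
$$Q_\rho=\sum_{j\ge0,\ 2^j\le2k}2^{j(\rho-r)}\exp(6\cdot2^j/W).\qquad\square$$

### B. Assembly of the Network

From now on $(E,\rho)$ denotes either of the pairs
$$(E_{\rm th},\,n),\qquad (E_{\rm eq},\,(n+1)/2).$$
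We use carrier (i) for the first pair and carrier (ii) for the second. Put
$$T=2\sqrt n,\qquad h=\frac{2k^{n-1}V}{N},\qquad A=c_1V,$$
with $c_1$ as in Theorem 5 below, and form
$$\mathcal N(x)=k^{1-n}\sum_l\big[b_l(0)+\aleph_l^+(v_l\cdot x)-\aleph_l^-(v_l\cdot x)\big]. \tag{9}$$
Since tanh is odd, the minus signs can be moved inside the neurons. Every output weight is then $k^{1-n}h/2=V/N$, and the input weights are $\pm Wv_l$. Unused neurons receive $w_i=0$ and $w_{i0}=0$.

**Theorem 5.** There are constants $c_1,C_1$ with the following property. Let $k\ge2$, $k/(1+\log k)\le W\le k$, $N\ge C_1k^n$ and $V\ge C_1Q_\rho$. Then (9) has the form (2), and for every $s>0$
$$\|f_k-\mathcal N\|_B\le C_sk^{-s}+CV\sqrt W\Big[\exp\Big(-\frac{\pi c_1N}{k^{n-1}W}\Big)+e^{-2W}\Big]. \tag{10}$$
With carrier (i), the list $w_1,\dots,w_N$ does not depend on $f$. $\square$

Suitable choices of $k$ and $W$ give the main result. In the rest of this section $N\ge16$ and $1\le V\le N$.

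**Theorem 6.** Let $n\ge1$ and $r>0$.

(a) For every $\varepsilon>0$ there is $C=C(n,r,\varepsilon)$ such that
$$E(N,V)\le CN^{-r/n}\qquad\text{whenever}\qquad V\ge CN^{\max\{0,\ (\rho-r)/n+\varepsilon\}} .$$
In particular, a constant $V$ suffices when $r>\rho$. The networks satisfy $|w_i|\le CN^{1/n}/\log N$.

(b) If $r<\rho$, then
$$E(N,V)\le C\big(V^{-r/(\rho-r)}+(N/\log N)^{-r/n}\big).\qquad\square$$

**Corollary 7.** Let $f$ be infinitely differentiable with bounded derivatives, normalized so that $\|f\|_{C^{n+1}}\le1$. There is $V$, depending only on $n$, such that for every $s>0$ networks (2) with input weights independent of $f$ achieve $\|f-\mathcal N\|_B=O(N^{-s})$. $\square$

### C. Lower Bounds

**Theorem 8.**

(a) If $r<\rho$, then $E(N,V)\ge cV^{-r/(\rho-r)}$.

(b) Consider all networks (1) with $\sum_{i\ge1}|c_i|\le N$ and arbitrary input weights and thresholds. Then
$$\sup_{f\in\mathcal F^r}\inf_{\mathcal N}\|f-\mathcal N\|_B\ge c\,(N\log\log N)^{-r/n}.$$

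(c) Suppose that the networks in (b) with $\max_i|w_i|\le W$ approximate every $f\in\mathcal F^r$ within $C'N^{-r/n}$. Then $W\ge c'N^{1/n}/\log N$ for large $N$, where $c'=c'(n,r,C')>0$. $\square$

For $\rho=(n+1)/2$, the exponent of $V$ in Theorems 6(b) and 8(a) is the one familiar from approximation with bounded variation norm [12]. We include that case for comparison with $\rho=n$.

**Corollary 9.** Let $V=N^\alpha$ with $0<\alpha\le1$. With constants that also depend on $\alpha$,
$$\begin{aligned}
c(N\log\log N)^{-r/n}&\le E(N,V)\le CN^{-r/n} &&\text{if }\alpha>(\rho-r)/n,\\
cN^{-\alpha r/(\rho-r)}&\le E(N,V)\le CN^{-\alpha r/(\rho-r)} &&\text{if }\alpha<(\rho-r)/n .
\end{aligned}$$
If $\alpha=(\rho-r)/n$, the error lies between $cN^{-r/n}$ and $C(N/\log N)^{-r/n}$. $\square$

For example, with all output weights equal to $1$, thresholds alone give the rate $N^{-r/n}$ for every $r>0$. With output weights $N^{-1/2}$ they do so for $r>n/2$ and fail to do so for $r<n/2$.

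## V. Example

Take $b(t)=\sin t$ on $[-1,1]$, so that $q(z)=D(1/W)\cos z$. For $W\ge4$ we have $|q|\le1.1$ on $S_W$. Choose an integer $J\ge31$ and put
$$A=1.1,\qquad T=1,\qquad h=6A/J,\qquad W=\sqrt{\pi J/6}.$$
The neurons of $\aleph^-$ are centered at the equally spaced points $3j/J$. Those of $\aleph^+$ are centered at the solutions of
$$2A\,t_j+D(1/W)\sin t_j=jh,\qquad |j|\le J .$$
There are $4J+2$ neurons, all with output weight $h/2$. Since $a=2W$, Lemma 2 bounds the error by $370\exp(-\sqrt{2\pi J/3})$. With $1002$ neurons this is less than $5\cdot10^{-8}$. The bound in [3, Lemma 3] for the same function and size is about $10^{-2}$.

## VI. Remarks

### A. Computation and stability

With carrier (i), each center $t_j$ solves one scalar equation whose derivative lies in $[A,3A]$. These equations are independent of each other. Changing every threshold of (2) by at most $\delta$ changes the output by at most $V\delta$, so $O(\log N)$ binary digits per threshold suffice.

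With this carrier the parameters also depend continuously on $f$. DeVore, Howard and Micchelli [18] showed that every method with $O(N)$ continuously selected parameters has worst-case error at least $cN^{-r/n}$. Among such methods the order in Theorem 6(a) is exactly optimal.

### B. What is not proved

The exponent $r/n$ is that of [4], and by [5] it cannot be raised. Our improvement is to attain it with the input and output weights frozen, and to find how large those weights must be. The factor $\log\log N$ in Theorem 8(b) remains, as does the logarithm at the critical scaling in Corollary 9. We do not settle the case $r=\rho$ with bounded $V$. For unrestricted output weights we do not improve the lower bound of [5].

## VII. Conclusions

Neurons placed at quantiles reach the optimal approximation exponent, provided that they overlap and the Radon data are first deconvolved. All information about the target can be carried by the thresholds. With bounded total output weight, the critical smoothness is $n$ for fixed input weights and $(n+1)/2$ for adjustable ones.

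## Appendix

**Proof of Lemma 1.** Fix $|t|\le T$. The function $u\mapsto K_W(t-\psi^{-1}(u))$ is continuous and decays exponentially. Poisson summation and the substitution $u=\psi(s)$ give
$$h\sum_{j\in\mathbf Z}K_W(t-t_j)=\sum_{m\in\mathbf Z}\int_{\mathbf R}K_W(t-s)\,\psi'(s)\,e^{2\pi\mathrm im\psi(s)/h}\,ds .$$
The next estimate shows that the right side converges absolutely, which justifies the formula. The term $m=0$ is $(K_W*\psi')(t)$.

For $m>0$ move the contour to $\operatorname{Im}s=1/W$. On that line $\operatorname{Im}\psi\ge A/W$, by integration of $\operatorname{Re}\psi'$ along a vertical segment. Also $|\cosh(x+\mathrm i)|^2\ge\cos^2(1)\cosh^2x$, so the integral of $|K_W(t-s)|$ along the line is at most $4$. The $m$th term is thus at most $4Me^{-ma}$ in modulus. The terms with $m<0$ are the complex conjugates. All terms with $m\neq0$ contribute at most $8M/(e^a-1)\le13Me^{-a}$.

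The points $t_j$ with $j\notin I$ are at distance more than $1$ from $t$, and consecutive points are at least $h/M$ apart. Since $K_W(u)\le2We^{-2W|u|}$,
$$h\sum_{j\notin I}K_W(t-t_j)\le\frac{4hWe^{-2W}}{1-e^{-2Wh/M}}\le(4hW+2M)e^{-2W}\le28Me^{-2W}.$$
The last step uses $hW\le2\pi A\le2\pi M$. Finally, $\aleph(0)=0$ and $\aleph'(t)=h\sum_{j\in I}K_W(t-t_j)$. Integration from $0$ to $t$ gives the claim. $\square$

**Proof of Lemma 2.** On $S_W$ both derivatives $(\psi^\pm)'$ have real part at least $A$. Their moduli are at most $2M$ and $M$, respectively. Apply Lemma 1 to each, subtract, and use $K_W*q=b'$. $\square$

**Proof of Lemma 3.** (i) The carrier conditions are immediate. Since $\psi^\pm(0)=0$ and $|(\psi^\pm)'|\le3A$, the inequality $|t_j|\le T+1$ implies $|j|h\le3A(T+1)$.

(ii) Let $z=t+\mathrm iy\in S_W$. Apply Cauchy's formula to $q(\zeta)e^{-W^2(\zeta-z)^2}$ on the strip $|\operatorname{Im}\zeta|\le2/W$, where $q$ is bounded. On both boundary lines $|q|=G$ and $1/W\le|\operatorname{Im}(\zeta-z)|\le3/W$. Hence
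$$|q(z)|\le\frac{e^9}{\pi}\int G(s)\,We^{-W^2(t-s)^2}ds\le\frac{C_*}2(P*G)(t)$$
for an absolute constant $C_*$.

For real $u$ and $|v|\le1$, the real part of $4+(u+\mathrm iv)^2$ lies between $3+u^2$ and $4+u^2$, and it exceeds the modulus of the imaginary part. Therefore
$$\operatorname{Re}P(t+\mathrm iy)\ge\tfrac12P(t),\qquad |P(t+\mathrm iy)|\le2P(t).$$
The first inequality gives $\operatorname{Re}p\ge A+|q|$. The second, with $\|P\|_2\le C\sqrt W$, gives the stated $M$. The function $p$ is holomorphic for $|\operatorname{Im}z|<2/W$.

Take the smallest allowed index sets. Their total size is at most
$$2+\frac1h\int_{-T-1}^{T+1}(2p+q)\le2+\frac3h\int_{-T-1}^{T+1}p .$$
Now use the Cauchy–Schwarz inequality and $\|P*G\|_2\le\frac\pi2\|G\|_2$. $\square$

**Proof of Lemma 4.** Fix $\nu$. Let $v(\theta)$ have $\nu$th coordinate $1$ and remaining coordinates $\theta\in\mathbf R^{n-1}$. Put $g(\theta)=\Omega_\nu(v(\theta))$, a smooth function supported in $[-2,2]^{n-1}$. For $|\tau|\le k$, $|z|\le4$ and every $s$,
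$$k^{1-n}\sum_{\theta\in k^{-1}\mathbf Z^{n-1}}g(\theta)e^{\mathrm i\tau v(\theta)\cdot z}=\int g(\theta)e^{\mathrm i\tau v(\theta)\cdot z}d\theta+O_s(k^{-s}). \tag{11}$$
Indeed, by Poisson summation the error is at most $\sum_{j\ne0}|\hat g(2\pi kj-\tau z')|$, where $z'$ is $z$ without its $\nu$th coordinate. Here $|2\pi kj-\tau z'|\ge2k|j|$. For $n=1$ there is no variable $\theta$, and (11) is an identity.

The substitution $\xi=\tau v(\theta)$ has Jacobian $|\tau|^{n-1}$. Put $z=x-y$ in (11), integrate against $(2\pi)^{-n}f(y)|\tau|^{n-1}\chi(\tau/k)\,dy\,d\tau$, and sum over $\nu$. This gives (7) with error $O_s(k^{n-s})$, which suffices because $s$ is arbitrary.

*First estimate in (8).* The function $\tau\mapsto\hat f(\tau v(\theta))$ is the Fourier transform of
$$R(t)=\int f(t-\theta\cdot y',y')\,dy',$$
where the $\nu$th argument of $f$ is written first. The $C^r$ norm and the support of $R$ are bounded uniformly for $\theta\in[-2,2]^{n-1}$. Its Littlewood–Paley pieces at frequency $2^j$ thus have supremum norm $O(2^{-jr})$.

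For $|y|\le1/W$, the function $q_l(\cdot+\mathrm iy)$ is a bounded multiple of the image of $R$ under the multiplier
$$\tau|\tau|^{n-1}\chi(\tau/k)D(\tau/W)e^{-\tau y}.$$
Split it by a smooth dyadic partition of unity. The part with $|\tau|\le2$ contributes $O(1)$, because $\hat R$ is bounded and $W\ge1$.

The part supported in $2^{j-1}\le|\tau|\le2^{j+1}$ vanishes unless $2^j\le2k$. Since $D(u)=\frac12\int_{-1}^1e^{\pi us/2}ds$, this part and its first two derivatives in the variable $2^{-j}\tau$ are at most $C2^{jn}\exp(6\cdot2^j/W)$. The same bound therefore holds for the $L_1$ norm of its convolution kernel. Multiplying by $C2^{-jr}$ and summing over $j$ gives the estimate.

*Second estimate in (8).* By Plancherel's theorem,
$$\|G_l\|_2^2\le C\,\Omega_{\nu_l}(v_l)\int_{|\tau|\le k}|\tau|^{2n}e^{8|\tau|/W}|\hat f(\tau v_l)|^2d\tau .$$
The function $|\hat f|^2$ is the Fourier transform of a bounded function supported in $4B$, so (11) applies to the sum over $l$. Its error contributes $O(1)$ for large $s$, since $e^{8k/W}\le(ek)^8$. Hence
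$$k^{1-n}\sum_l\|G_l\|_2^2\le C+C\sum_\nu\int_{|\xi_\nu|\le k}|\xi_\nu|^{n+1}e^{8|\xi_\nu|/W}|\hat f(\xi)|^2d\xi .$$
Since $f$ is in $C^r$ and supported in $2B$, we have $\int_{|\xi|>2^{j-1}}|\hat f|^2\le C4^{-jr}$. Splitting dyadically in $|\xi_\nu|$ bounds the right side by $CQ_{(n+1)/2}^2$. The Cauchy–Schwarz inequality and $L\le Ck^{n-1}$ finish the proof. $\square$

**Proof of Theorem 5.** Suppose that $A$ is at least the relevant right side of (8). By Lemma 3, with either carrier the number of neurons in (9) is at most
$$Ck^{n-1}A/h+2L=\tfrac12Cc_1N+2L,$$
where $C$ does not depend on $c_1$. Choose $c_1$ so that the first term is at most $N/2$. Then choose $C_1$ so large that the hypotheses imply the supposition on $A$, the inequality $2L\le N/2$, and
$$a=\frac{2\pi A}{hW}=\frac{\pi c_1N}{k^{n-1}W}\ge1 .$$

With either carrier, the bounds $M_l$ satisfy $k^{1-n}\sum_lM_l\le CV\sqrt W$. Also $|v_l\cdot x|\le T$ on $B$. Summing the estimates of Lemma 2 and adding (7) gives (10). With carrier (i) the index sets do not depend on $f$, so neither do the input weights. $\square$

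**Proof of Theorem 6.** (a) Put $\kappa=\min\{1,n\varepsilon/24\}$ and
$$k=\lfloor c_2N^{1/n}\rfloor,\qquad W=\frac{k}{1+\kappa\log k},$$
with $c_2\le1$ chosen below. If $k<2$, then $N$ is bounded and the zero network suffices.

For $u=2^j/k\le2$ we have
$$u\log k=u\log2^j+u\log(1/u)\le2\log2^j+1 .$$
Hence $\exp(6\cdot2^j/W)\le e^{18}2^{12\kappa j}$, and
$$Q_\rho\le e^{18}\sum_{1\le2^j\le2k}2^{j(\rho-r+n\varepsilon/2)}\le CN^{\max\{0,(\rho-r)/n+\varepsilon\}},$$
with $C$ independent of $c_2$. The hypothesis on $V$ thus gives $V\ge C_1Q_\rho$.

Given $s>0$, take $c_2$ so small that $C_1c_2^n\le1$ and $\pi c_1\kappa c_2^{-n}\ge s+n+1$. The first exponential in (10) is then at most $k^{-s-n-1}$. The second decays faster than every power of $k$. Moreover $V\sqrt W\le Nk=O(k^{n+1})$. Consequently
$$\|f_k-\mathcal N\|_B=O(k^{-s}). \tag{12}$$
Take $s=r$ and add (5). The bound on the input weights follows from $|w_i|\le2\sqrt n\,W$.

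(b) Take
$$W=k=\big\lfloor c_3\min\{V^{1/(\rho-r)},\,(N/\log N)^{1/n}\}\big\rfloor .$$
If $k<2$, the zero network again suffices. Otherwise $Q_\rho\le Ck^{\rho-r}$, so Theorem 5 applies when $c_3$ is small. Whichever term attains the minimum, $V=O(k^{n+1})$. Also $a\ge\pi c_1c_3^{-n}\log N\ge(r+n+2)\log k$ for small $c_3$. Now (5) and (10) give the error $O(k^{-r})$. $\square$

**Proof of Corollary 7.** Apply the proof of Theorem 6(a) with $\rho=n$, $r=n+1$ and $\varepsilon=1/(2n)$. The required $V$ does not depend on the exponent in (12). For smooth $f$, the norm $\|f-f_k\|_\infty$ decays faster than every power of $k$. $\square$

**Proof of Theorem 8.** (a) Let $F$ be smooth and supported in $B$, let $u$ be a unit vector, and put $g=\lambda^{-1}\partial_uF$. Then $\int g=0$. Up to an additive constant, a nonconstant neuron with unit direction $\omega$ is an integral of indicators of half-spaces $\{\omega\cdot x>t\}$ against a measure of mass $2$. The divergence theorem therefore gives
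$$\Big|\int\mathcal Ng\Big|\le\frac2\lambda\sum_{i:\,w_i\ne0}|c_i|\,\Lambda\Big(\frac{w_i}{|w_i|}\Big),\qquad \Lambda(\omega)=\sup_t\Big|\int_{\omega\cdot x=t}F\Big| .$$
Fix a nonzero smooth real function $\zeta$ supported in $B$.

For $E_{\rm th}$, take $F=\zeta\sin(\lambda u\cdot x)$. Integration by parts within the hyperplane gives
$$\Lambda(\omega)\le C\big(1+\lambda|u-(u\cdot\omega)\omega|\big)^{-n}.$$
The mean of this bound over unit vectors $u$ is $O(\lambda^{1-n})$. Once the input weights are fixed, some $u$ therefore satisfies $|\int\mathcal Ng|\le CV\lambda^{-n}$ for all choices of thresholds.

For $E_{\rm eq}$, take $u=e_1$ and $F=\zeta\sin(\lambda|x|^2)$. On the hyperplane $x=t\omega+y$, $y\perp\omega$, the phase is $\lambda(t^2+|y|^2)$. Stationary phase gives $\Lambda(\omega)\le C\lambda^{-(n-1)/2}$ uniformly in $\omega$.

In both cases $|\int\mathcal Ng|\le CV\lambda^{-\rho}$. For large $\lambda$ we also have $\|g\|_1\le C$, $\|g\|_2^2\ge c$ and $\|g\|_{C^r}\le C\lambda^r$. Take $f=c\lambda^{-r}g\in\mathcal F^r$ and integrate $f-\mathcal N$ against $g$. This gives
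$$c\lambda^{-r}\le C\|f-\mathcal N\|_B+CV\lambda^{-\rho}.$$
Choose $\lambda$ to be a large constant multiple of $V^{1/(\rho-r)}$.

(b) The classes of networks increase with $N$, so we may assume that $N$ is large.

*Test functions.* Take a real radial Schwartz function $\Gamma$ with $\hat\Gamma(\xi)=\gamma(|\xi|)$, where $\gamma\ge0$ is smooth, nonzero and supported in $[1,2]$. Then $\int\Gamma=0$ and $\Gamma(0)>0$. Choose a smooth bump $\zeta$ near the origin with $\int\Gamma\zeta=1$. Choose $d_0$ so large that the translates $\zeta(\cdot-d_0j)$, $j\in\mathbf Z^n$, have disjoint supports and
$$\sum_{j\ne0}\Big|\int\Gamma(x)\zeta(x-d_0j)\,dx\Big|\le\frac12 .$$
Let $m\ge N^{1/(2n)}$. Let $x_1,\dots,x_M$ be the points of $(d_0/m)\mathbf Z^n$ in $\frac12B$, so that $cm^n\le M\le Cm^n$. For $\sigma\in\{\pm1\}^M$ define
$$f_\sigma=c\,m^{-r}\sum_j\sigma_j\zeta(m(x-x_j))\in\mathcal F^r,\qquad \ell_j(F)=m^n\int_{\mathbf R^n}F(x)\Gamma(m(x-x_j))\,dx .$$
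Then $\sigma_j\ell_j(f_\sigma)\ge cm^{-r}/2$.

Suppose $\|f_\sigma-\mathcal N\|_B\le c_4m^{-r}$, with $c_4$ small. Then $|c_0|\le CN$, so $|\mathcal N|\le CN$ on $\mathbf R^n$. The contribution to $\ell_j(f_\sigma-\mathcal N)$ from outside $B$ is smaller than every power of $1/m$. Thus
$$\sigma_j\ell_j(\mathcal N)\ge c_5m^{-r}\qquad(1\le j\le M). \tag{13}$$

*A single neuron.* The functionals $\ell_j$ annihilate constants. Write a nonconstant neuron as $\tanh(m(\omega\cdot x-t)/s)$, with $|\omega|=1$ and $s>0$. The identity
$$\tanh(y/s)=\int_0^\infty\frac{s\sin(\tau y)}{\sinh(\pi s\tau/2)}\,d\tau$$
shows that $\ell_j$ maps this neuron to $H(m\omega\cdot x_j-mt,\,s)$, where
$$H(u,s)=\int_1^2\gamma(\tau)\,\frac{s\sin(\tau u)}{\sinh(\pi s\tau/2)}\,d\tau .$$
We have $|H(u,s)|\le Ce^{-s}$. Integration by parts gives $|H(u,s)|\le C_K|u|^{-K}$ for every $K$, uniformly in $s>0$.

Fix $K=r+2n+1$. The neurons with $s>K\log m$ or $|t|>1$ together contribute $O(Nm^{-K})=o(m^{-r})$ to (13), and we discard them. For the other neurons, the point $(m\omega,mt,s)$ lies in
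$$mS^{n-1}\times[-m,m]\times[0,K\log m]\subset\mathbf R^{n+2}.$$
Cover this set by $J\le CM\log m$ cubes of a small fixed side.

The functions $(y,t',s)\mapsto H(y\cdot x_j-t',s)$ are holomorphic and uniformly bounded on polydiscs of radius $1/2$ about real points. On each cube they are therefore within $m^{-K}$ of their Taylor polynomials of degree at most $C\log m$.

*Counting.* Replace each remaining neuron by these polynomials. Represent discarded and constant neurons by zero coefficients in an arbitrary cube. The signs in (13) do not change. Since the order of the neurons is immaterial, only the multiset of their cubes matters. There are at most
$$\binom{J+N}{N}\le\big(e(J+N)/N\big)^N$$
such multisets. For each of them, $\sigma$ is a sign vector of $M$ fixed polynomials of degree $d\le C\log m$ in $p=(n+3)N$ real variables.

Warren's theorem [19] states that for $M\ge p$ such polynomials have at most $(4edM/p)^p$ sign vectors in $\{\pm1\}^M$. If every $f_\sigma$ can be approximated within $c_4m^{-r}$ and $M\ge p$, it follows that
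$$2^M\le\Big(C\,\frac MN\log m\Big)^{(n+4)N}.$$
This fails for $m=(C_2N\log\log N)^{1/n}$ with $C_2$ large. Hence some $f_\sigma$ has error at least $c_4m^{-r}$.

(c) Take $m=\delta N^{1/n}$, with $\delta$ so small that $C'N^{-r/n}\le c_4m^{-r}$. For large $N$, (13) holds. Every nonconstant neuron has $s\ge m/W$, so $c_5m^{-r}\le CNe^{-m/W}$. Taking logarithms gives the claim. $\square$

**Proof of Corollary 9.** If $\alpha>(\rho-r)/n$, use Theorem 6(a) with small $\varepsilon$, together with Theorem 8(b). The finitely many excluded values of $N$ are absorbed in the constant. Otherwise use Theorems 6(b) and 8(a). $\square$
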